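# Entropy of polynomial high-order Markov chains with arbitrarily long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-alphabet Markov chains of order $N$ whose conditional probabilities have degree $d$ in the preceding symbols and differ from fixed positive letter probabilities by a relative amount at most $\varepsilon$. For $\varepsilon<1/(6d^2)$ the stationary measure is unique and stable, even for continuous kernels of infinite memory. Two further results need $\varepsilon$ to be small in terms of $d$ and the least letter probability, but not of $N$. First, the Melnik–Usatenko formula for the entropy of a bilinear chain holds with a remainder uniform in $N$. Second, in every fixed degree the entropy can be estimated to any fixed accuracy from $N+O(\ln N)$ consecutive symbols. For bilinear chains, fixed accuracy $\eta\le c\varepsilon^2$ and $N\to\infty$, the optimal length is $N+\Theta(\varepsilon^2\eta^{-2}\ln N)$. In contrast, for odd $d\ge3$, $\varepsilon>1/d$ and four letters with equal reference probabilities, a small fixed error requires at least $cN^2$ symbols.

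---

In Ref. [1], continuing their work on additive chains [2], Melnik and Usatenko expressed the entropy of a bilinear Markov chain through its pair and triple correlation functions. Their aim was to find the entropy of a sequence whose memory is comparable with its whole length, so that long words cannot be counted. They assumed correlations of small amplitude but unrestricted range. The calculation is formal: each discarded term is small, but the number of such terms grows with the memory length $N$.

Here we prove their formula at small amplitude, uniformly in $N$ (Theorem 2). We then solve the underlying estimation problem for weak chains of every fixed degree. A bounded number of suitably placed past symbols determines the entropy to a given accuracy (Theorem 3), and the sample needs to exceed the memory length only by $O(\ln N)$ symbols (Theorem 4). The starting point is a uniqueness criterion that involves only degree and amplitude (Theorem 1).

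The usual theory of weak dependence does not cover these chains. Its uniqueness criteria require a Dobrushin sum below one [3], or a quantitative decay of the dependence on the remote past [4,5]. Continuity and positivity alone do not suffice [6]. Already a bilinear chain of arbitrarily small amplitude can violate both kinds of condition (Appendix A).

For unstructured chains, the sample needed for entropy estimation grows with the number of states [7], here exponential in $N$. Ost and Takahashi [8] learn additive chains of order proportional to the sample length, assuming few relevant lags and a Dobrushin sum below one. We assume neither. Sparse approximation and logarithmic sample sizes for bounded polynomials are known for independent uniform inputs [9,10]. In our problem the polynomial generates its own inputs.

Appendix A also contains an example showing that the admissible amplitude must decrease with the degree. Two auxiliary lemmas are proved in Appendix B.

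## I. Polynomial Markov chains

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary sequence over an alphabet $\mathcal A$ of $m\ge2$ letters. Its past at time $t$ is $X^t=(X_{t-1},X_{t-2},\dots)$. Its conditional probability distribution function (CPDF) is $g(\alpha|x)=P(X_t=\alpha\,|\,X^t=x)$.

A function of finitely many symbols has *degree at most $d$* if it is a sum of functions of at most $d$ symbols each. Fix a positive probability vector $p$ and put $p_*=\min_\alpha p_\alpha$. For $d\ge1$ and $0<\varepsilon<1$, the class $\mathcal C_N(p,d,\varepsilon)$ consists of the CPDFs that depend on $x_1,\dots,x_N$ and satisfy

$$
g(\alpha|x)=p_\alpha+\Delta_\alpha(x),\qquad \deg\Delta_\alpha\le d,\qquad |\Delta_\alpha|\le\varepsilon p_\alpha. \tag{1}
$$

The cases $d=1,2$ are the additive and bilinear chains. The last inequality is the weak-correlation hypothesis of Ref. [1].

In this section we also allow $N=\infty$. Then $g$ must be continuous in the product topology, and of degree at most $d$ whenever all but finitely many symbols are frozen. A stationary measure exists by the usual compactness argument.

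Dobrushin's method gives each lag a fixed weight. We use weights that depend on the past itself. Write $\operatorname{osc}F=\max F-\min F$.

**Lemma 1.** *Let $F$ have degree at most $d$ on $\mathcal A^N$, $N<\infty$. For each $x$ there are $w_r(x)\ge0$ such that, for all $y$,*

$$
F(x)-F(y)\le\sum_r w_r(x)\mathbf 1\{x_r\ne y_r\},\qquad \sum_r w_r(x)\le\frac{\pi^2}{4}d^2\operatorname{osc}F. \tag{2}
$$

Such weights are the *fractional certificates* of complexity theory, and the binary case is known [11–13].

To use them we condition a coupling on one entire trajectory, a device due to Marton [14]. Let $X$ have CPDF $g$, and let $g'$ be another CPDF. Given $X$ and $Y^t$, put $Y_t=X_t$ with probability $\min\{1,g'(X_t|Y^t)/g(X_t|X^t)\}$. Otherwise draw $Y_t$ from the normalized positive part of $g'(\cdot|Y^t)-g(\cdot|X^t)$. The rule never consults the future of $X$, so $Y$ evolves with CPDF $g'$. For $I_t=\mathbf 1\{X_t\ne Y_t\}$ we have

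$$
E[I_t\,|\,X,Y^t]=\left(1-\frac{g'(X_t|Y^t)}{g(X_t|X^t)}\right)_+. \tag{3}
$$

Suppose that $\kappa=6d^2\varepsilon<1$ and $g'\ge(1-\delta)g$. Start $Y$ at time 1 from an independent past drawn from a stationary measure of $g'$. Freeze the lags beyond $R$ at their values in $X^t$, and apply Lemma 1 to $g(X_t|\cdot)$. This gives

$$
E[I_t|X]\le\delta+\omega_R+\sum_{r\le R}w_r\,E[I_{t-r}|X],\qquad \sum_r w_r\le\frac{\pi^2d^2\varepsilon}{2(1-\varepsilon)}\le\kappa .
$$

Here $\omega_R\to0$ by uniform continuity. The weights come out of the conditional expectation because they depend on $X$ only.

Thus $q=\limsup_{t\to\infty}\sup_X E[I_t|X]$ satisfies $q\le\delta+\omega_R+\kappa q$ for every $R$, whence $q\le\delta/(1-\kappa)$. Now shift an observable $F$ far into the future and apply Lemma 1 to $\pm F$ at the point $X$. Taking $g'=g$ and $\delta=0$ gives uniqueness, and we arrive at the following result.

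**Theorem 1.** *Let $g\in\mathcal C_N(p,d,\varepsilon)$, $N\le\infty$, and $6d^2\varepsilon<1$. Then $g$ has exactly one stationary measure $\mu$. If $\mu'$ is stationary for any CPDF $g'\ge(1-\delta)g$, $0\le\delta\le1$, then every function $F$ of finitely many symbols and of degree at most $d'$ satisfies*

$$
|E_\mu F-E_{\mu'}F|\le\frac{\pi^2d'^2}{4}\,\frac{\delta}{1-6d^2\varepsilon}\operatorname{osc}F. \tag{4}
$$

Neither the alphabet size nor the rate of continuity enters this statement.

## II. Conditional entropy

From now on $N$ is finite, and in Secs. II–VI we take $\varepsilon\le1/2$. Logarithms are natural. Unless stated otherwise, the positive constants $c,C,\varepsilon_0$, and those in $O(\cdot)$, depend only on a lower bound for $p_*$.

For a set $J$ of lags, $X^t_J$ is the word $(X_{t-r})_{r\in J}$, and $[L]=\{1,\dots,L\}$. The conditional entropy is $h_L=H(X_0|X^0_{[L]})$, and the source entropy is $h=h_N$. Bounding relative entropy by the $\chi^2$-divergence, we get

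$$
0\le H(X_0|X^0_J)-h\le\frac2{p_*}\sum_\alpha E\operatorname{Var}\big(g(\alpha|X^0)\,\big|\,X^0_J\big). \tag{5}
$$

Call the representation (1) *centered* if $p$ is the law of $X_0$, as in Ref. [1]. For small $\varepsilon$ this can always be arranged, at the cost of replacing $\varepsilon$ by $3\varepsilon$ and $p_*$ by $p_*/2$. In the centered case, $h_0-h_L$ is the mean relative entropy of $P(X_0=\cdot\,|X^0_{[L]})$ with respect to $p$. Taylor's formula gives

$$
h_0-h_L=\frac\theta2\sum_\alpha\frac1{p_\alpha}E\big(E[\Delta_\alpha|X^0_{[L]}]\big)^2,\qquad \frac1{1+\varepsilon}\le\theta\le\frac1{1-\varepsilon}. \tag{6}
$$

In particular, $h_0-h_L\le\varepsilon^2$.

## III. Memory functions and fluctuations

In this section and the next, the chain is bilinear and centered, and $\varepsilon\le\varepsilon_0$. For degree two the weights can be chosen with a stronger property.

**Lemma 2.** *For $g\in\mathcal C_N(p,2,\varepsilon)$, $\varepsilon\le1/2$, there are a positive probability vector $(v_r)_{r\le N}$ and functions $w_r(x)\ge0$ such that, for all $\alpha,x,y$,*

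$$
\frac{|g(\alpha|x)-g(\alpha|y)|}{g(\alpha|x)}\le\sum_r w_r(x)\mathbf 1\{x_r\ne y_r\},\qquad \sum_r\frac{w_r(x)^2}{v_r}\le C\varepsilon^2. \tag{7}
$$

Put $W_{ts}=w_{t-s}(X^t)$ for $1\le t-s\le N$, and $W_{ts}=0$ otherwise. By the Cauchy–Schwarz inequality, $(Wz)_t^2\le C\varepsilon^2\sum_r v_rz_{t-r}^2$. Summing over $t$ bounds the operator norm on $\ell^2(\mathbb Z)$ for every trajectory:

$$
\|W\|\le C\varepsilon,\qquad Q:=\sum_{k\ge0}W^k,\qquad \|Q-1\|\le C\varepsilon. \tag{8}
$$

Let $Y=Y^{s,\beta}$ agree with $X$ before time $s$, equal $\beta$ at time $s$, and afterwards follow the coupling (3) with $g'=g$. For $t>s$ we have $E[I_t|X,Y^t]\le\sum_uW_{tu}I_u$. It follows that

$$
E[I_t|X]\le Q_{ts},\qquad E[I_tI_u|X]\le\sum_jQ_{js}Q_{tj}Q_{uj}. \tag{9}
$$

The first bound follows by induction on $t$. The second, an analogue of the tree-graph inequality [15], follows by induction on $\max(t,u)$. For $t=u$, keep the term $j=t$. For $s\le t<u$, use $E[I_tI_u|X]\le\sum_{u'<u}W_{uu'}E[I_tI_{u'}|X]$ and the entrywise inequality $WQ\le Q$.

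Choose $\xi:\mathcal A\to\mathbb R^{m-1}$ whose components, together with the constant 1, form an orthonormal basis of $L^2(p)$. Write $\xi_t=\xi(X_t)$. A function of finitely many symbols and of degree at most two has the form

$$
G=G_0+\sum_tb_t\cdot\xi_t+\sum_{t<u}\xi_t^{T}B_{tu}\xi_u.
$$

Set $B_{ut}=B_{tu}^T$ and $B_{tt}=0$. With $|\cdot|$ the Euclidean norm of a vector or matrix, define

$$
\|G\|^2=\sum_t|b_t|^2+\sum_{t<u}|B_{tu}|^2,\qquad \nabla_tG=b_t+\sum_uB_{tu}\xi_u .
$$

Thus $\|G\|^2$ is the variance of $G$ for independent symbols of law $p$. We compare it with the true variance.

Let $\mathcal F_s=\sigma(X_t:t\le s)$ and $e_s=E[G|\mathcal F_s]-E[G|\mathcal F_{s-1}]$. A positive chain of finite order forgets its past, so $\operatorname{Var}G=\sum_sEe_s^2$. Moreover,

$$
e_s=\sum_\beta g(\beta|X^s)\,E[G(X)-G(Y^{s,\beta})\,|\,\mathcal F_s].
$$

With $z_t=\xi(Y_t)-\xi_t$ we have $|z_t|\le CI_t$ and

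$$
G(Y)-G(X)=\sum_t\nabla_tG\cdot z_t+\sum_{t<u}z_t^TB_{tu}z_u .
$$

Separate the term $t=s$ of the first sum, and bound all the others by (9). This yields

$$
e_s=\zeta_s\cdot E[\nabla_sG|\mathcal F_s]+\rho_s,\qquad \zeta_s=\xi_s-E[\xi_s|\mathcal F_{s-1}], \tag{10}
$$

where, with $\mathsf B_{tu}=|B_{tu}|$,

$$
|\rho_s|\le C\,E\Big[\sum_t(Q-1)_{ts}|\nabla_tG|+\sum_jQ_{js}(Q^T\mathsf BQ)_{jj}\,\Big|\,\mathcal F_s\Big].
$$

The diagonal of $\mathsf B$ vanishes. Hence the diagonal of $Q^T\mathsf BQ$ has Euclidean norm at most $|Q^T\mathsf BQ-\mathsf B|\le C\varepsilon\|G\|$. Equation (8) and Jensen's inequality now give

$$
\sum_sE\rho_s^2\le C\varepsilon^2\Big(\sum_tE|\nabla_tG|^2+\|G\|^2\Big). \tag{11}
$$

A variance is a minimum of mean square deviations. Therefore (1) implies, for any $\mathcal F_{s-1}$-measurable vector $V$,

$$
(1-\varepsilon)E|V|^2\le E(\zeta_s\cdot V)^2\le(1+\varepsilon)E|V|^2. \tag{12}
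$$

Consider first a linear function $G=\sum_t b_t\cdot\xi_t$, which has mean zero. Equations (10)–(12) give

$$
EG^2=(1+O(\varepsilon))\|G\|^2,\qquad E\big(E[G|\mathcal F_s]\big)^2\le C\varepsilon^2\|G\|^2\ \text{ if } b_t=0\text{ for all }t\le s. \tag{13}
$$

For general $G$, apply (13) to the components of $\nabla_sG-b_s$. It shows that the right side of (11) is $O(\varepsilon^2)\|G\|^2$. For $V_s=b_s+\sum_{u<s}B_{su}\xi_u$ it also gives

$$
\sum_sE\big|E[\nabla_sG|\mathcal F_s]-V_s\big|^2\le C\varepsilon^2\|G\|^2,\qquad \sum_sE|V_s|^2=(1+O(\varepsilon))\|G\|^2 .
$$

Since $|\zeta_s|\le C$, we get $\sum_sE(e_s-\zeta_s\cdot V_s)^2\le C\varepsilon^2\|G\|^2$. By (12) and the triangle inequality, every $G$ of degree at most two satisfies

$$
\operatorname{Var}G=(1+O(\varepsilon))\|G\|^2. \tag{14}
$$

This estimate controls the off-diagonal terms dropped in Ref. [1] all at once.

## IV. Entropy of the bilinear chain

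Put $\chi_\alpha(a)=\mathbf 1\{a=\alpha\}-p_\alpha$. The symbolic correlation functions are

$$
C_{\alpha\beta}(r)=E\,\chi_\alpha(X_0)\chi_\beta(X_{-r}),\qquad C_{\alpha\beta\gamma}(r_1,r_2)=E\,\chi_\alpha(X_0)\chi_\beta(X_{-r_1})\chi_\gamma(X_{-r_2}).
$$

The sum appearing in Ref. [1] is

$$
\Sigma_L=\sum_{r=1}^L\sum_{\alpha,\beta}\frac{C_{\alpha\beta}^2(r)}{p_\alpha p_\beta}+\sum_{1\le r_1<r_2\le L}\ \sum_{\alpha,\beta,\gamma}\frac{C_{\alpha\beta\gamma}^2(r_1,r_2)}{p_\alpha p_\beta p_\gamma}.
$$

In both correlation functions, $\chi_\alpha(X_0)$ may be replaced by $\Delta_\alpha(X^0)$, which has mean zero. Also, $\chi_\beta(a)=p_\beta\,\xi(\beta)\cdot\xi(a)$.

Let $\mathcal P_L$ be the space of functions of $X^0_{[L]}$ of degree at most two, and let $\Pi_L$ be the orthogonal projection onto it in $L^2(\mu)$. Orthonormality of $\xi$ and Eq. (14) give

$$
\Sigma_L=\sum_\alpha\frac1{p_\alpha}\sup_{G\in\mathcal P_L,\ \|G\|=1}\operatorname{Cov}(\Delta_\alpha,G)^2=(1+O(\varepsilon))\sum_\alpha\frac{E(\Pi_L\Delta_\alpha)^2}{p_\alpha}. \tag{15}
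$$

For $L\ge N$ we have $\Pi_L\Delta_\alpha=\Delta_\alpha$, so this can be compared directly with (6).

For $L<N$, the conditional mean in (6) need not be bilinear, and we must estimate its distance from $\mathcal P_L$. Let $b,B$ be the coefficients of $\Delta_\alpha(X^0)$, and put $\sigma_r^2=|b_{-r}|^2+\sum_u|B_{-r,u}|^2$. The quantity $|\nabla_{-r}\Delta_\alpha|$ is the standard deviation of $\Delta_\alpha$ when only the symbol at lag $r$ is drawn from $p$. It is therefore at most $w_r$. Averaging (7) over independent symbols, we find

$$
\sum_r\sigma_r^2/v_r\le C\varepsilon^2,\qquad\text{hence}\qquad\sum_r\sigma_r\le C\varepsilon. \tag{16}
$$

Let $G$ collect the terms of $\Delta_\alpha$ that involve a lag greater than $L$:

$$
G=\sum_{s<-L}\xi_s\cdot V'_s,\qquad V'_s=b_s+\sum_{u>s}B_{su}\xi_u .
$$

The function $\Delta_\alpha-G\in\mathcal P_L$ is an average of $\Delta_\alpha$ over independent remote symbols, so $|G|\le2\varepsilon$. By (13), $E|V'_s|^2\le C\sigma_{-s}^2$.

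By stationarity, the mutual information between $X_s$ and the following $k$ symbols is $h_0-h_k\le\varepsilon^2$. Pinsker's inequality then shows that $\tilde\xi_s=E[\xi_s|X_{s+1},\dots,X_{-1}]$ satisfies $E|\tilde\xi_s|^2\le C\varepsilon^2$. For $\psi=E[G|X^0_{[L]}]$ we obtain

$$
E\psi^2=E\,G\psi=\sum_{s<-L}E[\psi\,\tilde\xi_s\cdot V'_s]\le C\varepsilon^2\sum_r\sigma_r\le C\varepsilon^3 .
$$

Thus $E[\Delta_\alpha|X^0_{[L]}]$ lies at squared distance $O(\varepsilon^3)$ from $\mathcal P_L$. Its projection onto that space is $\Pi_L\Delta_\alpha$. Pythagoras' theorem, with (6) and (15), gives the entropy formula.

**Theorem 2.** *Let $g\in\mathcal C_N(p,2,\varepsilon)$ be centered, with $N<\infty$ and $\varepsilon\le\varepsilon_0(p_*)$. Then*

$$
h_L=h_0-\tfrac12\Sigma_L+O(\varepsilon^3)\quad(L\ge1),\qquad h_0-h=\tfrac12(1+O(\varepsilon))\Sigma_L\quad(L\ge N). \tag{17}
$$

*The constants depend on $p_*$ only, and not on $N$, $L$ or the memory functions.*

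Division by $\ln2$ gives the formula of Ref. [1].

## V. Words with gaps

The sum $\Sigma_N$ has of order $N^2$ terms, too many to measure separately on a short sample. We now show that one word with gaps, containing boundedly many symbols, is enough.

For a bilinear chain with $\varepsilon\le\varepsilon_0$ this follows from the preceding estimates. Center the representation and take $J=\{r:v_r\ge1/K\}$, so that $|J|\le K$. Let $G$ collect the terms of $\Delta_\alpha$ that involve a lag outside $J$. By (14) and (16),

$$
E\operatorname{Var}(\Delta_\alpha|X^0_J)\le\operatorname{Var}G\le C\sum_{r\notin J}\sigma_r^2\le C\varepsilon^2/K. \tag{18}
$$

Higher degrees need a different argument. For the rest of this section assume $\varepsilon\le p_*/(24d^2)$, and let constants depend on $d$ too. "Bounded" means bounded in terms of $p_*$, $d$ and the prescribed accuracies, independently of $N$ and $g$.

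**Generation from independent variables.** For each past $x$, cut $[0,1)$ into consecutive intervals of lengths $g(\alpha|x)$, in a fixed order of the letters. Given $X$, choose the variables $U_t$ independently, each uniform in the interval of $X_t$ for the past $X^t$. Unconditionally the $U_t$ are independent and uniform on $[0,1)$.

A run of $N$ values below $p_*/2$ produces $N$ copies of the first letter, whatever the past. Hence $X$ is almost surely a function of $U$ that commutes with shifts.

Let $Y$ be generated after altering finitely many $U_s$, either by independent resampling or by flipping a binary digit. The interval endpoints have degree at most $d$ and oscillation at most $2\varepsilon$. Apply Lemma 1 to the right endpoint and to minus the left endpoint. At an unaltered site $t$ we get

$$
E[I_t|X,Y^t]\le\sum_{s<t}W_{ts}I_s,\qquad \sum_sW_{ts}\le\frac{\pi^2d^2\varepsilon}{(1-\varepsilon)p_*}\le\frac12 ,
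$$

where now $W_{ts}$ is a function of $t-s$, $X_t$ and $X^t$. The row sums of $Q=\sum_kW^k$ are at most 2. By stationarity, so are its mean column sums. Therefore:

**(i)** Resampling $U_s$ for $s$ in a finite set $A$ changes on average at most $2|A|$ symbols.

Given $X$, flipping the $j$th binary digit of $U_s$ changes $X_s$ with probability at most $2^{2-j}/p_*$. It therefore changes $X_t$ with probability at most $2^{2-j}Q_{ts}/p_*$. Let $f=F(X)$, where $|F|\le1$ and $\deg F\le d$, and let $f^{(i)}$ be its value after flipping the digit $i=(s,j)$. Lemma 1 gives

$$
\sum_iE\big[\,|f-f^{(i)}|\,\big|\,X\big]\le C. \tag{19}
$$

We apply Friedgut's argument [16] to these independent digits. Put $L_if=(f-f^{(i)})/2$. At most $C/\tau$ digits have $\|L_if\|_1>\tau$. The Walsh coefficients of $f$ of order above $k$ have total squared weight at most $k^{-1}\sum_i\|L_if\|_2^2\le C/k$.

By Bonami's inequality [17], the part of $L_if$ of order at most $k$ has squared norm at most $3^k\|L_if\|_{4/3}^2\le3^k\|L_if\|_1^{3/2}$. So averaging out all digits with $\|L_if\|_1\le\tau$ causes a mean square error at most $C/k+C3^k\sqrt\tau$. Choosing $k$ and then $\tau$, we conclude:

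**(ii)** Every such $f$ is within any prescribed $L^2$ distance of a function of boundedly many $U_t$.

The $U_t$ are not observed, and those selected in (ii) may lie beyond the memory length. It remains to replace them by symbols at lags in $[N]$.

**Large increments occupy few lags.** Fix $\alpha$ and let $F=g(\alpha|\cdot)$. For $S\subset[N]$ and $\beta\in\mathcal A^S$ define

$$
G_{S,\beta}(x)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F(x^{S'\to\beta}),
$$

where $x^{S'\to\beta}$ is $x$ overwritten by $\beta$ on $S'$. These functions have degree at most $d$, are bounded by $2^d$, and vanish for $|S|>d$. If $y$ differs from $x$ on the set $D$, then

$$
F(y)-F(x)=\sum_{\emptyset\ne S\subset D}G_{S,y_S}(x). \tag{20}
$$

For fixed $x,y$, the multilinear polynomial $\sum_SG_{S,y_S}(x)\prod_{r\in S}z_r$ is bounded by 1 on $[0,1]^N$. Chebyshev's extrapolation bound, applied on lines through the center of this cube, bounds it by $T_d(3)\le6^d$ on $[-1,1]^N$. Here $T_d$ is the Chebyshev polynomial. Parseval's identity on $\{\pm1\}^N$, followed by averaging over uniform $y$, gives $\sum_{S,\beta}G_{S,\beta}(x)^2\le(36m)^d$.

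Fix $\gamma>0$ and put $\pi_{S,\beta}=P(|G_{S,\beta}(X^0)|>\gamma/2)$. Then $\sum_{S,\beta}\pi_{S,\beta}\le C/\gamma^2$.

Take $\psi=(|G_{S,\beta}(X^0)|-\gamma/2)_+$. The logarithmic Sobolev inequality for independent fair digits [17] reads $\operatorname{Ent}(\psi^2)\le\sum_iE(\psi-\psi^{(i)})_+^2$. The summands vanish unless $\psi>0$. Since (19) holds conditionally on $X$, the right side is at most $C\pi_{S,\beta}$. By Jensen's inequality, the left side is at least $E\psi^2\,\ln(1/\pi_{S,\beta})$. Consequently,

$$
P(|G_{S,\beta}(X^0)|\ge\gamma)\le\frac{C\pi_{S,\beta}}{\gamma^2\ln(1/\tau)}\qquad\text{if }\pi_{S,\beta}\le\tau<1 .
$$

Let $J^*$ be the union of the sets $S$ with $\pi_{S,\beta}>\tau$ for some $\beta$. Then $|J^*|\le C/(\gamma^2\tau)$, and the last probabilities sum to at most $C/(\gamma^4\ln(1/\tau))$. Taking $\tau$ small, we obtain:

**(iii)** For all $\gamma,\delta>0$ there is $J^*\subset[N]$ of bounded size such that, with probability at least $1-\delta$, we have $|G_{S,\beta}(X^0)|<\gamma$ for all $S\not\subset J^*$ and all $\beta$.

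**Choice of the lags.** Fix $\delta>0$ and put $J_0=\emptyset$. Suppose that $J_i\subset[N]$ has been defined. Apply (ii) to $F$ and to the letter indicators at the lags in $J_i$. We get a set $A$ of sites, of size bounded in terms of $|J_i|$ and $\delta$, with the following property. Resampling $U$ outside $A$ produces a past $x'$ for which

$$
E|F(x')-F(X^0)|\le\delta,\qquad P(x'_{J_i}\ne X^0_{J_i})\le\delta. \tag{21}
$$

Resample the variables in $A$ as well. The resulting past $x''$ is independent of $X$. By (i), with probability at least $1-\delta$ it differs from $x'$ in at most $k=2|A|/\delta$ places. Take $J^*$ from (iii) with $\gamma=2^{-k}\delta$, and put $J_{i+1}=J_i\cup J^*$.

Let $w_r$ be the sum of the weights that Lemma 1 assigns to $F$ and to $-F$. The sets $J_{i+1}\setminus J_i$ are disjoint. Hence some $i\le C/\delta$ satisfies

$$
\sum_{r\in J_{i+1}\setminus J_i}Ew_r(X^0)\le\delta .
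$$

For this $i$, the set $J_i$ has bounded size. Let $y$ equal $x'$ on $J_i$ and $x''$ elsewhere, and expand $F(y)-F(x')$ by (20). Note that $x'$ has the same law as $X^0$.

The terms with $S\subset J_{i+1}$ add up to an increment of $F$ caused by changes inside $J_{i+1}\setminus J_i$. Its mean absolute value is at most $\delta$. The other terms contribute at most $2^k\gamma=\delta$, outside an event of probability at most $2\delta$. Together with (21), this gives

$$
E\big|F(X^0)-F(X^0_{J_i},x''_{[N]\setminus J_i})\big|\le C\delta .
$$

Since $x''$ is independent of $X$, we may average over it and obtain $E\operatorname{Var}(F(X^0)|X^0_{J_i})\le C\delta$. Take the union of these sets over $\alpha$ and use (5). With (18), we have proved the following.

**Theorem 3.** *For $d\ge1$ and $\eta>0$ there is $K=K(\eta,d,p_*)$ with this property. For every finite $N$ and every $g\in\mathcal C_N(p,d,\varepsilon)$ with $\varepsilon\le p_*/(24d^2)$, some $J\subset[N]$ with $|J|\le K$ satisfies*

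$$
h\le H(X_0|X^0_J)\le h+\eta. \tag{22}
$$

*For $d=2$ and $\varepsilon\le\varepsilon_0(p_*)$ one can take $K=\lceil C\varepsilon^2/\eta\rceil$.*

## VI. Entropy from a finite sequence

Let $M_*(\eta)$ be the least number of consecutive symbols from which some estimator finds $h$ within $\eta$, with probability at least $3/4$, for every stationary chain in $\mathcal C_N(p,d,\varepsilon)$.

**Sufficient length.** Assume $\varepsilon\le p_*/(24d^2)$, and decrease $\varepsilon_0$ if necessary so that $\varepsilon_0\le p_*/96$. Take $K\ge1$ from Theorem 3 for the accuracy $\eta/2$. From the $N+n$ symbols $X_{1-N},\dots,X_n$ compute

$$
\hat h=\min_{J\subset[N],\,|J|\le K}\ \min_q\ \frac1n\sum_{t=1}^n-\ln q(X_t|X^t_J), \tag{23}
$$

where $q$ ranges over conditional probability tables. The inner minimum is the empirical conditional entropy of a word with gaps.

We need a law of large numbers uniform in $N$. Consider $\ell_t=-\ln g(X_t|X^t)$ and, for $J$ from Theorem 3, $\ell^J_t=-\ln P(X_t|X^t_J)$. Each is a bounded Lipschitz function of boundedly many functions covered by (ii). Each is thus within any prescribed $L^1$ distance of a bounded function of a bounded number $k$ of the $U_s$.

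Such a function is correlated with at most $k^2$ of its shifts, so its average over $n$ shifts has variance at most $Ck^2/n$. It follows that the averages of $\ell_t$ and $\ell^J_t$ converge in probability to their means as $n\to\infty$, uniformly in $N$ and $g$. In particular, $P(\hat h>h+\eta)\to0$ uniformly.

For the opposite inequality we use the standard code-length argument [18]. For fixed $J$ and $q$, the product $\prod_{t=1}^nq(X_t|X^t_J)/g(X_t|X^t)$ has mean 1. It exceeds $e^{n\eta/2}$ with probability at most $e^{-n\eta/2}$. A minimizing table in (23) is determined by at most $m^{K+1}$ counts, if we use uniform rows for unseen words. Hence

$$
P\Big(\hat h<\frac1n\sum_{t=1}^n\ell_t-\frac\eta2\Big)\le(N+1)^K(n+1)^{m^{K+1}}e^{-n\eta/2}.
$$

For $n=\lceil3K\eta^{-1}\ln N\rceil$ this tends to zero as $N\to\infty$. Therefore $P(|\hat h-h|>\eta)\to0$ uniformly over the class.

**Necessary length.** Let $\chi=\chi_\beta$ for one fixed letter $\beta$, and put $\sigma^2=p_\beta(1-p_\beta)$. For $S\subset[N-1]$ with $|S|=K$, consider

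$$
g_S(\alpha|x)=p_\alpha\Big[1+\frac\varepsilon K\,\chi(\alpha)\chi(x_N)\sum_{r\in S}\chi(x_r)\Big].
$$

This CPDF belongs to $\mathcal C_N(p,2,\varepsilon)$. Averaging over $x_N$ removes the correction, so its stationary $N$-words consist of independent symbols of law $p$. By (6), $h_0-h\ge\varepsilon^2\sigma^6/(4K)$. For $\eta\le\varepsilon^2\sigma^6/9$ choose

$$
K=\Big\lfloor\frac{\varepsilon^2\sigma^6}{9\eta}\Big\rfloor,\qquad n=\Big\lfloor\frac{K^2\ln N}{2\varepsilon^2}\Big\rfloor .
$$

Then $h_0-h>2\eta$.

For large $N$, the multiples of $n$ in $[n,N-n]$ contain $K$ disjoint groups of a common size $R\ge N/(2Kn)$. Form $S$ by choosing one lag uniformly from each group, independently. The likelihood ratio of $X_{1-N},\dots,X_n$ with respect to the uncorrelated sequence is

$$
\Lambda_S=\prod_{t=1}^n\Big[1+\frac\varepsilon K\chi(X_t)\chi(X_{t-N})\sum_{r\in S}\chi(X_{t-r})\Big].
$$

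Different values of $t$ involve disjoint sets of symbols, for all choices of $S$. Under the uncorrelated law we therefore have $E\Lambda_S\Lambda_{S'}=(1+\varepsilon^2\sigma^6|S\cap S'|/K^2)^n$. The average of $\Lambda_S$ over $S$ has mean 1 and second moment at most

$$
\big(1+e^{n\varepsilon^2/K^2}/R\big)^K\le\big(1+\sqrt N/R\big)^K\longrightarrow1 .
$$

So the mixture of these chains approaches the uncorrelated sequence in total variation, while their entropies differ by more than $2\eta$. Thus $N+n$ symbols do not suffice, and we obtain the main result.

**Theorem 4.** *Fix $p,d,\varepsilon$ and $\eta>0$, and let $N$ be sufficiently large in terms of them.*

*(a) If $\varepsilon\le p_*/(24d^2)$, then $M_*(\eta)\le N+C(\eta,d,p_*)\ln N$.*

*(b) If $d=2$, $\varepsilon\le\varepsilon_0$ and $\eta\le c\varepsilon^2$, then*

$$
N+c\,\frac{\varepsilon^2}{\eta^2}\ln N\ \le\ M_*(\eta)\ \le\ N+C\,\frac{\varepsilon^2}{\eta^2}\ln N, \tag{24}
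$$

*where $\varepsilon_0,c,C$ depend only on $p_*$. For these $\varepsilon$ and $\eta$, the lower bound holds in every degree $d\ge2$.*

For $d\ge3$ the constant in (a) comes from an iteration and is very large. The estimator (23) uses an exhaustive search over sets of lags. We also leave open the exact dependence of the admissible amplitude on the degree: our proofs require order $d^{-2}$, while the example below excludes amplitudes above $1/d$ for odd $d\ge3$.

## Appendix A

Two models show the scope of the results.

**Bilinear chain with Hadamard memory.** Let $\mathcal A=\{\pm1\}$. Divide the past into consecutive blocks $y_1,z_1,y_2,z_2,\dots$, where $y_j$ and $z_j$ have length $n_j$, a power of 4. Let $\mathsf H_j$ be the $n_j\times n_j$ tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its operator norm and all its row sums equal $\sqrt{n_j}$. The CPDF

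$$
g(a|x)=\frac12\Big[1+a\varepsilon\sum_{j\ge1}2^{-j}n_j^{-3/2}\,y_j^T\mathsf H_jz_j\Big]
$$

is continuous and bilinear, with amplitude $\varepsilon$. For $\varepsilon<1/24$, Theorem 1 gives uniqueness for any choice of the $n_j$.

One symbol of $y_j$ or $z_j$ can change $g$ by $\varepsilon2^{-j}n_j^{-1/2}$. The Dobrushin sum of these maximal changes is $2\varepsilon\sum_j2^{-j}\sqrt{n_j}$. Moreover, two pasts that agree up to the start of $y_j$ can give values of $g$ differing by $\varepsilon2^{-j}$. For rapidly growing $n_j$, the Dobrushin sum is infinite and the continuity rate is as slow as desired. The criteria of Refs. [3–5] then do not apply.

**Polynomial chain with step-wise memory.** This is a nonlinear version of the solvable chain of Ref. [19]. Like the example of Ref. [6], it amplifies a block average.

Let $d\ge3$ be odd and $1/d<\varepsilon<1$. Let $p$ be uniform on the four letters $(a,b)\in\{\pm1\}^2$. Constants here depend on $d$ and $\varepsilon$. Choose $1/d<\varepsilon_1<2/d$ and $\varepsilon_2>0$ with $\varepsilon_1+2\varepsilon_2<\varepsilon$. The function $\phi(u)=\varepsilon_1\sin(d\arcsin u)$ is an odd polynomial of degree $d$. With $u$ the mean of the first components of the last $N$ symbols, put

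$$
g_\lambda(a,b|x)=\tfrac14\big[1+a(\phi(u)+\lambda)+b\,\varepsilon_2(1+u)\big],\qquad\lambda\in\{0,1/N\}.
$$

Both CPDFs lie in $\mathcal C_N(p,d,\varepsilon)$ for large $N$.

The first components form a chain on their own. After an $N$-word with $k$ plus signs, a plus follows with probability $P_k=[1+\phi(2k/N-1)+\lambda]/2$. Substitution in the stationarity equations shows that every such word has the same probability $q_k$, where

$$
q_{k+1}(1-P_{k+1})=q_kP_k. \tag{A1}
$$

By Stirling's formula, the stationary law of $u$ is proportional to $\exp[N\Psi(u)+o(N)]$, uniformly in $u$. Here $\Psi$ is even and $\Psi'(u)=\operatorname{artanh}\phi(u)-\operatorname{artanh}u$.

Since $\arcsin\varepsilon_1<\pi/d$, the ratio $\phi(u)/u$ decreases strictly on $(0,\varepsilon_1]$, starting from $\varepsilon_1d>1$. For $u>\varepsilon_1$ it is below 1. So $\Psi$ has exactly two maxima, at $\pm u_*\ne0$. For $\lambda=0$ each carries mass tending to $1/2$.

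By (A1), passing to $\lambda=1/N$ multiplies the word probabilities, up to normalization, by $\exp[\int_0^u(1-\phi^2)^{-1}+o(1)]$. The mass near $u_*$ therefore tends to some $\vartheta\in(1/2,1)$. The total variation distance between the two word laws tends to $\vartheta-1/2$.

Let $\mathcal H(u)$ be the entropy of $g_0(\cdot|x)$. It is unchanged by reversing the sign of the coefficient of $a$, and it is even and strictly concave in the coefficient of $b$. Hence $\mathcal H(u_*)<\mathcal H(-u_*)$. The difference of the two source entropies tends to $(\vartheta-\frac12)[\mathcal H(-u_*)-\mathcal H(u_*)]>0$.

Given the same initial $N$-word of first components, the relative entropy between the laws of the next $M$ symbols is at most $CM/N^2$. By Pinsker's inequality, the stationary samples of length $M$ are at total variation distance at most

$$
\vartheta-\tfrac12+o(1)+C\sqrt M/N .
$$

Distinguishing them with probability $3/4$ requires distance at least $1/2$. This proves the following.

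**Proposition.** *For odd $d\ge3$, $1/d<\varepsilon<1$ and uniform $p$ on four letters, there are $\eta,c>0$ such that $M_*(\eta)\ge cN^2$ for all large $N$.*

In this example a perturbation of size $1/N$ changes the mean of $a$ by a constant. Thus no bound of the type (4) can hold uniformly in $N$ either.

## Appendix B

**Proof of Lemma 1.** We adapt the Chebyshev composition of Anshu, Ben-David and Kundu [12] to a general alphabet. By linear programming duality, the least possible value of $\sum_rw_r$ is the maximum of $\sum_{y\ne x}\lambda_y[F(x)-F(y)]$ subject to

$$
\lambda_y\ge0,\qquad \sum_{y:\,y_r\ne x_r}\lambda_y\le1\quad\text{for all }r .
$$

The maximum is attained at a rational vertex. Let $K$ be a common denominator, which can be taken arbitrarily large. List words $y^1,\dots,y^n$, with each $y$ repeated $K\lambda_y$ times. Each set $S_r=\{j:y^j_r\ne x_r\}$ has at most $K$ elements.

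Put $l=\lceil\pi\sqrt K/2\rceil$ and

$$
q(k)=\tfrac12\big[1-T_l\big(1-2k\sin^2\tfrac{\pi}{2l}\big)\big].
$$

Then $q(0)=0$, $q(1)=1$, and $0\le q\le1$ on $[0,K]$. In particular, $q(k)/k$ is a polynomial.

For $z\in\{0,1\}^n$ let $k_r=\sum_{j\in S_r}z_j$. Draw the symbols independently, the $r$th from the law

$$
(1-q(k_r))\,\delta_{x_r}+\frac{q(k_r)}{k_r}\sum_{j\in S_r}z_j\,\delta_{y^j_r}.
$$

The mean of $F$ is a polynomial in $z$ of degree at most $dl$. It equals $F(x)$ at $z=0$ and $F(y^j)$ at the $j$th unit vector.

Now let the $z_j$ be independent with mean $s$. The mean of $F$ becomes a polynomial $\varphi(s)$ of degree at most $dl$, whose oscillation on $[0,1]$ is at most $\operatorname{osc}F$. Markov's inequality for derivatives gives

$$
\Big|\sum_j[F(y^j)-F(x)]\Big|=|\varphi'(0)|\le d^2l^2\operatorname{osc}F .
$$

Divide by $K$ and let $K\to\infty$. ∎

**Proof of Lemma 2.** We use Grothendieck's theorem in its factorization form [20]. If a real matrix satisfies $|u^TAu'|\le1$ whenever $\|u\|_\infty,\|u'\|_\infty\le1$, then there are probability vectors $\nu',\nu''$ such that

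$$
|u^TAu'|\le K_G\|u\|_{\nu'}\|u'\|_{\nu''}\quad\text{for all }u,u'.
$$

Here $\|u\|_\nu^2=\sum_i\nu_iu_i^2$, and $K_G$ is an absolute constant.

Fix $\alpha$ and let $F=\Delta_\alpha/(\varepsilon p_\alpha)$. Use the coordinates $u_{r\beta}(x)=\mathbf 1\{x_r=\beta\}$, with one letter $\beta$ omitted. Then $F=F_0+b\cdot u+\frac12u^TAu$, where $A$ is symmetric with zero diagonal blocks.

When all coordinates lie in $[0,1/m]$, this polynomial is an average of $F$ over independent symbols, and so is bounded by 1. The identity

$$
u^TAu'=F(u+u')-F(u)-F(u')+F(0)
$$

bounds the bilinear form for coordinates in $[0,1/(2m)]$. It follows that $b\cdot u$ is bounded there too. Scaling and splitting into positive and negative parts give $|u^TAu'|\le C$ for $\|u\|_\infty,\|u'\|_\infty\le1$, and $\|b\|_1\le C$.

Let $\nu$ be the average of $\nu'$, $\nu''$, the uniform vector and, if $b\ne0$, the vector $(|b_i|/\|b\|_1)_i$. Then

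$$
|u^TAu'|\le C\|u\|_\nu\|u'\|_\nu,\qquad |b\cdot u|\le C\|u\|_\nu .
$$

Since $\|u(x)\|_\nu\le1$, the vector $a(x)=b+Au(x)$ satisfies $\sum_ia_i(x)^2/\nu_i\le C$.

Put $v_r^\alpha=\sum_\beta\nu_{r\beta}$. For $z=u(y)-u(x)$ we have

$$
|F(y)-F(x)|=\big|a(x)\cdot z+\tfrac12z^TAz\big|\le\sum_rw_r^\alpha(x)\mathbf 1\{x_r\ne y_r\},
$$

where $w_r^\alpha(x)=\sum_\beta|a_{r\beta}(x)|+Cv_r^\alpha$. By the Cauchy–Schwarz inequality, $\sum_r(w_r^\alpha)^2/v_r^\alpha\le C$. Finally, $g(\alpha|x)\ge p_\alpha/2$, so $v=m^{-1}\sum_\alpha v^\alpha$ and $w=2\varepsilon\sum_\alpha w^\alpha$ satisfy (7). ∎
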